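\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[superscript,biblabel]{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The cost of avoiding negative weights in stepped wedge trials when the rollout can be redesigned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a treatment effect changes over time, the usual stepped wedge estimator gives some effects negative weight and can have the wrong sign. We determine how many extra clusters it takes to remove this risk when the rollout and the analysis are chosen together. We assume a linear model, measurements in every period, fractional allocation of clusters, and a known covariance matrix common to all clusters. The target is a weighted average of effects whose weights are nonnegative but not prespecified. Suppose that the inverse covariance matrix has nonpositive off-diagonal entries and nonnegative row sums, as it does under exchangeable, nested exchangeable and exponential decay correlation. Then every rollout can be modified, by a rule that does not involve the covariance, so that an estimator without negative weights has at most $C^*$ times the variance of the usual estimator in the original trial. The constant solves an explicit extremal problem and satisfies $1.5625\le C^*\le1.5645$. It is best possible over this class of covariances, even if effects depend only on exposure time. Under exchangeable correlation, the sharp factor between the best design without negative weights and the best design for a constant effect is $27/25$. As the number of periods grows, the sharp factor falls to about $1.0283$ (for effects that may vary with both exposure time and study time), and we give an optimal limiting rollout in closed form. For Gaussian outcomes the lower bounds apply to all tests, linear or not.
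\end{abstract}

\section{Introduction}\label{sec_intro}

In a stepped wedge cluster randomized trial, clusters move from control to treatment at randomly assigned times. We call the allocation of clusters to starting times the \textit{rollout}. The conventional analysis, due to Hussey and Hughes,\cite{hh} fits a mixed model with period effects and one treatment indicator. It assumes that the effect appears at once and stays constant, and is known as the \textit{immediate treatment} (IT) model.

Kenny et al.\cite{kenny} studied this analysis when the effect depends on exposure time, the time since a cluster began treatment. They found that the IT estimator weights some exposure times negatively, so that a treatment that is never harmful can appear harmful in an arbitrarily large trial. Their main remedy is to fit one parameter per exposure time and estimate the time-averaged treatment effect (TATE). In common designs this can require about three times as many participants.\cite{power} Lee et al.\cite{ltk} showed that the remedy can itself have negative weights when the effect varies with study time.

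Two demands can be distinguished here. One is that a trial estimate a particular average chosen in advance. The other is that it estimate \textit{some} average of the true effects, with nonnegative weights. We call an estimator that meets the second demand \textit{sign-preserving}. A confirmatory trial needs at least this much, since otherwise a significant benefit is not evidence of benefit at any time. Our subject is the cost of this second demand.

Negative weights have been studied extensively in observational panels.\cite{dcdh,gb} They can be avoided by using only units that are not yet treated as controls,\cite{cs} and minimum-variance estimators of prespecified averages are available.\cite{bjs,ks} Arkhangelsky and Imbens\cite{ai} choose weights of minimum norm subject to nonnegativity on treated observations. In that work the rollout is given, whereas a trialist chooses it.

Lawrie et al.\cite{lawrie} and Girling and Hemming\cite{gh} found optimal rollouts for a constant effect. Xiong et al.\cite{xiong} allowed for a fixed number of lagged effects under a trace criterion. Lee and Cheung\cite{lc} compared several fixed designs under exposure time models.

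The closest work on design is that of Halkiewicz and Alexeev,\cite{ha} who add a wait-list arm to a balanced stepped wedge. With $J$ periods and fixed cluster effects, they show that the IT exposure time weights are nonnegative exactly when the wait-listed share is at least $(J-2)/J$. They also find numerically that a wait-list makes the TATE cheaper to estimate.

Three questions remain. First, can sign preservation always be bought for a bounded multiple of the IT sample size, however many periods there are? Second, what is the smallest such multiple? Third, which rollout should be used? We answer the first two for a class of covariance matrices that contains the exchangeable, nested exchangeable and exponential decay structures. The sharp multiple is $1.56$ to two decimal places, and an explicit modification of the rollout comes within $0.002$ of it. Under exchangeable correlation the sharp multiple is $1.08$, and we answer the third question in the limit of many periods.

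Section \ref{sec_cost} states the general result. Section \ref{sec_methods} describes the estimators and tests and treats exchangeable correlation. Section \ref{sec_num} gives a numerical illustration, and section \ref{sec_disc} discusses the use and limits of the results. Proofs are in the appendices.

\section{Cost of sign preservation under a time-varying treatment effect}\label{sec_cost}

There are $I$ independent clusters, each measured in periods $j=1,\dots,J$. In sequence $q\in\{0,\dots,J\}$, treatment starts in period $q+1$. Sequence $J$ is therefore a wait-list, untreated until data collection ends. Let $X_q$ be the vector with entries $X_{qj}=1\{j>q\}$. If cluster $i$ is in sequence $q_i=q$, its vector $Y_i$ of period means satisfies
\begin{equation}\label{eq_model}
E[Y_{ij}]=\beta_j+\delta_{qj}X_{qj},\qquad \Var(Y_i)=V,
\end{equation}
where $V$ is known and positive definite. The effects $\delta_{qj}$ are unrestricted, so they may vary with exposure time, study time or both. The \textit{exposure time model} of Kenny et al.\ is the submodel $\delta_{qj}=\delta(j-q)$.

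A rollout is a probability vector $p=(p_0,\dots,p_J)$, with $Ip_q$ clusters in sequence $q$. As usual in approximate design theory, we ignore rounding of $Ip_q$. The treated and untreated shares in period $j$ are $P_j=\sum_{q<j}p_q$ and $G_j=1-P_j$, with $G_0=1$.

Consider a linear estimator $\hat\Psi=I^{-1}\sum_i a_{q_i}'Y_i$. Its expectation is free of the period effects when $\sum_qp_qa_q=0$, and then
\[
E[\hat\Psi]=\sum_{q}\sum_{j>q}w_{qj}\delta_{qj},\qquad w_{qj}=p_qa_{qj}.
\]
Such an estimator is sign-preserving if the weights $w_{qj}$ are nonnegative and sum to one. Its \textit{precision} is $1/\{I\Var(\hat\Psi)\}$. We compare three precisions:
\begin{itemize}
\item $U(p)$, that of the generalized least squares estimator in the IT model;
\item $S(p)$, the largest among sign-preserving estimators;
\item $S_E(p)$, the largest when only the total weight on each exposure time must be nonnegative.
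\end{itemize}
Each is zero if no such estimator exists. The last is the relevant quantity in the exposure time model. By the Gauss--Markov theorem, $S\le S_E\le U$. Writing $\|x\|^2=x'V^{-1}x$, we have the standard formula
\begin{equation}\label{eq_U}
U(p)=\min_{\gamma\in\mathbb R^J}\sum_qp_q\|X_q-\gamma\|^2 .
\end{equation}

We say that $V$ is \textit{of potential type} if $V^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.\cite{dms} Equivalently, the regression of any period mean on the others has nonnegative coefficients that sum to at most one. Appendix \ref{app_corr} verifies this for the structures named above. It also shows that no bounded cost is possible if $V$ is arbitrary, or if an arbitrary rollout must be left unchanged.

We change a rollout by transforming its treated shares. Put
\[
g(x)=x(1-x),\qquad H(u,v)=v(1-v/u)\quad(0\le v\le u),\qquad H(0,0)=0.
\]
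A \textit{$C$-schedule} is a nonincreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=1$ and
\begin{equation}\label{eq_schedule}
H(\psi(x),\psi(y))\ge g(y-x)/C\qquad\text{for all }0\le x\le y\le1 .
\end{equation}
Let $C^*$ be the smallest $C>0$ for which a $C$-schedule exists. Let $p^\psi$ be the rollout whose untreated share in period $j$ is $\psi(P_j)$.

\begin{theorem}\label{thm_main}
Suppose that the data follow (\ref{eq_model}).
\begin{enumerate}
\item[(a)] If $\psi$ is a $C$-schedule, then for every $J$, every $V$ of potential type and every rollout $p$,
\[
S(p^\psi)\ge U(p)/C .
\]
\item[(b)] For every $C<C^*$ there are $J$ and $V$ of potential type such that
\[
\max_pU(p)>C\max_pS_E(p).
\]
\item[(c)] The minimum defining $C^*$ is attained, and $25/16\le C^*\le1.5645$. The functions
\[
\psi_1(x)=1-\tfrac23x,\qquad
\psi_2(x)=\frac{\min\{1.5645-1.003x,\ 1.74-1.27x\}}{1.5645}
\]
are $C$-schedules with $C=27/16$ and $C=1.5645$, respectively.
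\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app_main}.
\end{proof}

The schedule $\psi_1$ says to wait-list one third of the clusters and run the planned rollout on the rest. With $27/16$ times as many clusters, this trial has a sign-preserving estimator at least as precise as the IT estimator in the planned trial. The schedule $\psi_2$ wait-lists about 30\% of the clusters of a complete rollout. Neither rule depends on $J$ or $V$.

Part (b) shows that no other rule has a worst case below $C^*$. This remains true if the rollout is tailored to $V$ and the effect is known to depend only on exposure time.

\section{Methods}\label{sec_methods}

\subsection{Estimators and tests}

If $V$ is of potential type and we set $x_0=0$, then
\begin{equation}\label{eq_edges}
\|x\|^2=\sum_{0\le j<k\le J}c_{jk}(x_k-x_j)^2,\qquad c_{jk}\ge0,
\end{equation}
where $c_{jk}=-(V^{-1})_{jk}$ for $j\ge1$ and $c_{0k}$ is the $k$th row sum of $V^{-1}$.

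The estimator behind Theorem \ref{thm_main}(a) is explicit. Put $Y_{i0}=0$, and for each $j<k$ consider the clusters untreated in period $j$. Compare the mean of $Y_{ik}-Y_{ij}$ between those that are treated in period $k$ and those that are not. These are the familiar comparisons with not-yet-treated controls.\cite{cs} Average them with weights proportional to $c_{jk}H(G_j,G_k)$, computed from the modified rollout. The result is sign-preserving for any nonnegative working values of $c_{jk}$, so a misspecified covariance cannot produce negative weights.

The most precise sign-preserving estimator solves a quadratic program. Call $y\in\mathbb R^J$ \textit{feasible for $q$} if $y_j=0$ for $j\le q$ and $y_j\ge1$ for $j>q$. Define
\[
d_q(\gamma)=\min\{\|y-\gamma\|^2: y\text{ feasible for }q\}.
\]
The next lemma combines standard convex duality, of the kind used by Arkhangelsky and Imbens,\cite{ai} with the Neyman--Pearson lemma.

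\begin{lemma}\label{lem_dual}
For every positive definite $V$ and every rollout $p$,
\[
S(p)=\min_\gamma\sum_qp_qd_q(\gamma),\qquad
S_E(p)=\min_{\gamma,\ f\ge1}\sum_qp_q\|y^f_q-\gamma\|^2,
\]
where $y^f_{qj}=f(j-q)$ for $j>q$ and $y^f_{qj}=0$ otherwise. Suppose also that the $Y_i$ are Gaussian. Among all level-$\alpha$ tests of the hypothesis that every $\delta_{qj}\le0$, the largest power at a constant effect $\Delta>0$ is
\[
\Phi\big(\Delta\sqrt{I\,S(p)}-z_{1-\alpha}\big).
\]
In the exposure time model the same holds with $S_E$ in place of $S$.
\end{lemma}

\begin{proof}
See Appendix \ref{app_dual}.
\end{proof}

The power of the one-sided IT test is given by the same formula with $U$. For Gaussian outcomes, our ratios of precisions are therefore the exact ratios of cluster numbers needed to make the claim of benefit valid at unchanged power. Nonlinear procedures, such as a preliminary test for a constant effect, cannot lower them.

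\subsection{Implications for study design under exchangeable correlation}

Now let $V=(\sigma^2/n)\mathbb I_J+\tau^2\one\one'$ with $\tau>0$. This is the Hussey and Hughes model with $n$ individuals per cluster-period. A random cluster-by-period effect is covered by adding its variance to $\sigma^2/n$. Define
\[
R=\frac{J\tau^2}{J\tau^2+\sigma^2/n},\qquad \kappa=\frac1{12\tau^2(1-R)},\qquad h=\frac RJ,\qquad u_q=1-R+qh .
\]
Here $R$ is the cluster-mean correlation of Girling and Hemming.\cite{gh} Put $U^*=\max_pU(p)$ and $S^*=\max_pS(p)$.

To describe the optimal rollout, let $b_*=2^{-7/3}\approx0.198$. For $b\in[b_*,1/2]$, set
\begin{equation}\label{eq_v}
\theta=\sqrt{2b},\qquad \eta=\frac{4\theta^3-1}{12\theta^2},\qquad
v(b)=\frac12+\frac{2\theta}3-\frac{\theta^4}3+\frac1{24\theta^2},
\end{equation}
\begin{equation}\label{eq_gamma}
\gamma_b(u)=\begin{cases}\theta-1-\eta,&0\le u<b,\\ \sqrt{2u}-1,&b\le u\le1/2,\\ u-1/2,&1/2\le u\le1.\end{cases}
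\end{equation}
Let $F_b(u)=0$ for $u<b$. For $b\le u<1$, let
\begin{equation}\label{eq_F}
F_b(u)=\eta+x-\eta\,(x-\tfrac12)_+-\tfrac12(x-\tfrac12)_+^2,\qquad x=\gamma_b(u)-\gamma_b(b).
\end{equation}

\begin{theorem}\label{thm_exch}
Suppose that the data follow (\ref{eq_model}) with the exchangeable covariance above.
\begin{enumerate}
\item[(a)] For every $J$ and $R$, we have $U^*\le\frac{27}{25}S^*$. Equality holds at $J=2$, $R=10/11$. If $R\le1/2$, then $U^*=S^*$.
\item[(b)] Fix $R>1/2$ and put $b=\max\{1-R,b_*\}$. As $J\to\infty$,
\[
U^*/\kappa\to1-(1-R)^3,\qquad S^*/\kappa\to v(b),
\]
and the rollout with treated shares $P_j=F_b(u_{j-1})$ satisfies $S(p)/S^*\to1$. The limit of $U^*/S^*$ is nondecreasing in $R$, with supremum
\[
\frac1{v(b_*)}=\frac1{\tfrac12+3\cdot2^{-8/3}}=1.0283\ldots
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app_exch}.
\end{proof}

As $R$ approaches one, the rollout in (b) leaves every cluster untreated for the first 19.8\% of the trial. It then starts clusters quickly, slows down, and ends with 19.8\% of them on the wait-list. For $R<1-b_*$ there is no baseline phase, and a share $\eta$ is treated from the start.

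\section{Numerical illustration}\label{sec_num}

Kenny et al.\cite{kenny} simulated 24 clusters with $J=7$, $n=20$, $\sigma=2$ and $\tau=0.5$, placing four clusters in each of sequences $1,\dots,6$. Here $R=35/39$ and $U^*=3.20$.

Suppose that one cluster from each sequence is moved to a wait-list. In the program for $S(p)$ in Lemma \ref{lem_dual}, the minimizing $y_{qj}$ exceeds one only at $(q,j)=(1,7)$, $(2,7)$ and $(1,6)$, by $0.272$, $0.108$ and $0.113$. Those three cells receive zero weight. As Table \ref{tab_num} shows, the resulting estimator is sign-preserving and is slightly more precise than the IT estimator in the original trial.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|rrrrrr|}
\hline
&&\multicolumn{6}{c|}{\textbf{Weight on exposure time}}\\
\textbf{Rollout and estimator}&\textbf{Precision}&1&2&3&4&5&6\\
\hline
Standard, IT&2.99&0.70&0.38&0.14&$-0.02$&$-0.10$&$-0.09$\\
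Wait-list, sign-preserving&3.10&0.53&0.31&0.14&0.02&0&0\\
\hline
\end{tabular}
\caption{Precision per cluster and exposure time weights for two trials of equal size}
\label{tab_num}
\end{table}

\section{Discussion}\label{sec_disc}

\subsection{Which rollout to choose}

If little is known about the covariance beyond its being of potential type, $\psi_1$ and $\psi_2$ give a guarantee with no further input. If a covariance is specified at the planning stage, Lemma \ref{lem_dual} shows that $S(p)$ is concave, so the best rollout can be found by convex optimization. The matrices used to prove Theorem \ref{thm_main}(b) are artificial. Theorem \ref{thm_exch} shows how much smaller the cost is for the most widely used model.

\subsection{Assumptions and limitations}

A sign-preserving estimator need not estimate the TATE or the long-term effect. Its weights depend on the design and, as in Table \ref{tab_num}, can favor short exposures. If the effect itself changes sign, different averages can still disagree. Our constants are therefore not the cost of estimating a prespecified average, and the weights should be reported with the estimate.

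The precision statements assume an identity link, complete measurement and a known covariance that is the same in every sequence. The last assumption excludes random treatment effects. We have not accounted for estimating variance components or for rounding to whole clusters. The constant $1.0283$ is sharp for unrestricted $\delta_{qj}$, and in the exposure time model we have proved it only as an upper bound. Finally, a wait-list delays treatment for some clusters, and precision does not measure that cost.

\subsection{Future research directions}

It would be useful to know the sharp constant for exponential decay correlation. Incomplete designs and covariances that depend on the sequence also remain to be studied.

\section{Conclusions}

In a linear model with a known common covariance of potential type, negative weights can be eliminated by redesigning the rollout, at a cost of at most 57\% more clusters. Under exchangeable correlation the cost is at most 8\%, and under 3\% in the limit of many periods.

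\appendix

\section{Correlation structures}\label{app_corr}

Let $V$ be of potential type and write $K=V^{-1}$. Adding a random intercept preserves the property, because $K\one\ge0$ and
\[
(V+\tau^2\one\one')^{-1}=K-\frac{\tau^2K\one\one'K}{1+\tau^2\one'K\one},
\]
whose row sums are a positive multiple of $K\one$.

Adding a positive diagonal matrix $W$ also preserves it. Indeed,
\[
(V+W)^{-1}=W^{-1}-W^{-1}(K+W^{-1})^{-1}W^{-1}=W^{-1}(K+W^{-1})^{-1}K .
\]
The matrix $K+W^{-1}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The first expression then gives the off-diagonal signs, and the second gives the row sums.

Positive diagonal matrices are of potential type. So is $(r^{|j-k|})$ for $0\le r<1$, as its tridiagonal inverse shows. This covers exchangeable, nested exchangeable and exponential decay\cite{kasza} correlation, with or without a random participant intercept in a closed cohort.

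Two examples with $J=2$ show the limits of Theorem \ref{thm_main}. Both use Lemma \ref{lem_dual}.

\textit{Some change of rollout is needed.} Take $p_0=p_1=1/2$ and $V=\mathbb I_2+\tau^2\one\one'$. Then $U(p)=\|(1,0)'\|^2/4\ge1/8$. The choice $f=(1,2)$ gives $S_E(p)\le\|\one\|^2/4$, which tends to zero as $\tau\to\infty$.

\textit{Some condition on $V$ is needed.} Take $\|x\|^2=x_1^2+(x_2-\lambda x_1)^2$ with $\lambda>1$. The choice $f=(1,\lambda)$, $\gamma=0$ gives $S_E(p)\le1$ for every $p$. The rollout $p_0=p_2=1/2$ has $U(p)>(\lambda-1)^2/4$.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem_dual}}\label{app_dual}

Let $m$ be the minimum of $\sum_qp_q\|y_q-\gamma\|^2$ over $\gamma$ and feasible $y_q$. It is attained, being a squared distance to a polyhedron. For any sign-preserving estimator,
\[
1\le\sum_qp_qa_q'y_q=\sum_qp_qa_q'(y_q-\gamma)\le\Big(\sum_qp_qa_q'Va_q\Big)^{1/2}\Big(\sum_qp_q\|y_q-\gamma\|^2\Big)^{1/2}.
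\]
Hence $S(p)\le m$.

If $m>0$, take a minimizer and put $a_q=V^{-1}(y_q-\gamma)/m$. The first-order conditions say that $\sum_qp_qa_q=0$, that $w_{qj}\ge0$, and that $w_{qj}=0$ wherever $y_{qj}>1$. The weights therefore sum to $\sum_qp_qa_q'(y_q-\gamma)=1$. The precision of this estimator is $m$.

For tests, compare the alternative with period effects $\beta$ and constant effect $\Delta$ to the null point with period effects $\beta+\Delta\gamma$ and effects $\Delta(1-y_{qj})\le0$. In sequence $q$ the means differ by $\Delta(y_q-\gamma)$, so the total Mahalanobis distance is $\Delta\sqrt{Im}$. The Neyman--Pearson lemma gives the bound on power. It is attained by the one-sided $z$-test based on the estimator above, or by a trivial test if $m=0$.

The same arguments apply to $S_E$, with first-order conditions taken in the values of $f$. \qed

\subsection{Proof of Theorem \ref{thm_main}}\label{app_main}

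\textbf{Part (a).} In (\ref{eq_U}) the minimizer is $\gamma_j=P_j$. Under $p$, the difference $X_{qk}-X_{qj}$ is a Bernoulli variable with mean $P_k-P_j$. By (\ref{eq_edges}),
\begin{equation}\label{eq_Uedges}
U(p)=\sum_{j<k}c_{jk}\,g(P_k-P_j).
\end{equation}
We may assume that $U(p)>0$. For the modified rollout write $\tilde p=p^\psi$ and $\tilde G_j=\psi(P_j)$. These shares are positive, since (\ref{eq_schedule}) forces $\psi(1)>0$. Define
\[
\xi_{jk}(q)=1\{q\ge j\}\Big(\frac{\tilde G_k}{\tilde G_j}-1\{q\ge k\}\Big),\qquad
A=\sum_{j<k}c_{jk}H(\tilde G_j,\tilde G_k).
\]
By (\ref{eq_schedule}) and (\ref{eq_Uedges}), $A\ge U(p)/C$. Direct calculation gives
\begin{equation}\label{eq_xi}
\sum_q\tilde p_q\xi_{jk}(q)=0,\qquad
\sum_q\tilde p_q\xi_{jk}(q)(X_{qk}-X_{qj})=\sum_q\tilde p_q\xi_{jk}(q)^2=H(\tilde G_j,\tilde G_k).
\end{equation}
Define $a_q$ by
\[
a_q'x=A^{-1}\sum_{j<k}c_{jk}\xi_{jk}(q)(x_k-x_j).
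\]
By (\ref{eq_xi}), the period effects cancel and the weights sum to one. If $\xi_{jk}(q)\ne0$, then period $j$ is untreated in sequence $q$. If in addition period $k$ is treated, then $\xi_{jk}(q)>0$. Thus all weights are nonnegative.

The variance bound is Thomson's principle for electrical networks.\cite{ds} By Cauchy--Schwarz and (\ref{eq_edges}),
\[
(a_q'x)^2\le A^{-2}\|x\|^2\sum_{j<k}c_{jk}\xi_{jk}(q)^2 .
\]
Taking $x=Va_q$ gives $a_q'Va_q\le A^{-2}\sum c_{jk}\xi_{jk}(q)^2$. Averaging over $q$ and using (\ref{eq_xi}), we obtain $I\Var(\hat\Psi)\le1/A$, as required.

\medskip
\textbf{Part (b).} Fix $0<C<C^*$. We extract a finite obstruction from (\ref{eq_schedule}) and then realize it as a covariance matrix and an effect curve.

\textit{Step 1: a finite obstruction.} The function $H$ is continuous, concave and homogeneous of degree one. Any nonincreasing $\psi:[0,1]\to[0,1]$ satisfying (\ref{eq_schedule}) would become a $C$-schedule on division by $\psi(0)$, so none exists. The constraints are closed in the compact space $[0,1]^{[0,1]}$, so finitely many are already inconsistent. Hence there are points $x_1<\dots<x_B$ such that every vector $1\ge G_1\ge\dots\ge G_B\ge0$ has
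\[
\min_{l<m}\{H(G_l,G_m)-g(x_m-x_l)/C\}<0 .
\]
By compactness and the minimax theorem,\cite{sion} there are weights $\mu_{lm}\ge0$ summing to one with
\begin{equation}\label{eq_gap}
H^*:=\max_G\sum_{l<m}\mu_{lm}H(G_l,G_m)<\frac{g^*}C,\qquad g^*:=\sum_{l<m}\mu_{lm}\,g(x_m-x_l).
\end{equation}

Next write $G_m=\sum_{r\ge m}\lambda_r$ for a probability vector $(\lambda_0,\dots,\lambda_B)$, and note that
\[
H(G_l,G_m)=\min_{0\le z\le1}\{(G_l-G_m)(1-z)^2+G_mz^2\}.
\]
The expression in braces is linear in $\lambda$ and convex in $z$. A second use of the minimax theorem gives $z_{lm}\in[0,1]$ such that
\begin{equation}\label{eq_cuts}
\sum_{l\le r<m}\mu_{lm}(1-z_{lm})^2+\sum_{l<m\le r}\mu_{lm}z_{lm}^2\le H^*\qquad(r=0,\dots,B).
\end{equation}

\textit{Step 2: the covariance.} Fix an integer $M$ and put $T_0=0$. For $m=1,\dots,B$, let $L_m=T_{m-1}+1$, and let block $m$ consist of the periods
\[
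2L_m,\ 4L_m,\ \dots,\ 2^{M(B-1)}L_m=:T_m .
\]
Set $J=T_B$. Divide each block, in increasing order, into $M$ groups of $B-1$ periods. The $i$th groups of all the blocks together form copy $i$. Within each copy, for every $l<m$, pair a period $j$ of block $l$ with a period $k$ of block $m$, using each period once. Give this pair the values $\mu=\mu_{lm}$ and $z=z_{lm}$. For $\varepsilon>0$, define $V$ by
\[
\|x\|^2=\frac1M\sum_{\text{pairs }(j,k)}\mu\,(x_k-x_j)^2+\varepsilon\sum_{j=1}^Jx_j^2 .
\]
This $V$ is of potential type. By (\ref{eq_Uedges}), a rollout with treated share $x_m$ throughout block $m$ has $U(p)\ge g^*$.

\textit{Step 3: the effect curve.} To a pair $(j,k)$ with $k$ in block $m$, attach the window $\{k-q:0\le q<j\}$. Since $j\le T_{m-1}<L_m$, the windows of block $m$ are disjoint and lie in $(T_{m-1},T_m]$. Put $f=1$ outside all windows. Proceeding through the blocks in order, define $f$ on each window by
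\[
f(k-q)=f(j-q)+z\qquad(0\le q<j).
\]
This is well defined because $j-q\le T_{m-1}$, and it gives $1\le f\le B$. Put $\gamma_k=z$ at the later period of each pair, and $\gamma=0$ elsewhere.

Fix any sequence $q$. The contribution of a pair $(j,k)$ to $\|y_q^f-\gamma\|^2$ is $\mu/M$ times
\[
0\quad\text{if }q<j,\qquad (f(k-q)-z)^2\quad\text{if }j\le q<k,\qquad z^2\quad\text{if }k\le q .
\]
Call the pair exceptional if $j\le q<k$ and $k-q$ lies in a window. At most two exceptional pairs end in any block $m$:
\begin{itemize}
\item Windows of later blocks lie above $T_m$ and cannot contain $k-q$.
\item If $k-q$ lies in a window of an earlier block, then $1\le k-q<L_m$. This holds for at most one $k$ in block $m$.
\item Suppose $k-q$ lies in the window ending at $k'$ in block $m$. Then $k'\ne k$ because $q\ge j$, and $k-k'\in(q-L_m,q]$. This interval contains one multiple of $L_m$, and a nonzero difference of two powers of two determines both powers. So this too holds for at most one $k$.
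\end{itemize}
Exceptional pairs therefore contribute at most $2B^3/M$ in total.

To bound the other contributions, replace $f(k-q)$ by $1$ in every pair with $j\le q<k$. The point $q$ splits at most one group. So in every copy but at most one, the periods not exceeding $q$ are exactly those in blocks $1,\dots,r$, for some $r$ depending on the copy. By (\ref{eq_cuts}), each such copy contributes at most $H^*/M$. The remaining copy contributes at most $1/M$. Thus, for every $q$,
\[
\|y_q^f-\gamma\|^2\le H^*+\frac{1+2B^3}M+\varepsilon JB^2 .
\]
By Lemma \ref{lem_dual}, this bounds $S_E(p)$ for every rollout. By (\ref{eq_gap}), it is less than $g^*/C$ once $M$ is large and then $\varepsilon$ is small.

\medskip
\textbf{Part (c).} The sets of $C$-schedules are compact and nested, so the infimum of the possible $C$ is attained once some schedule exists.

For the lower bound, use $H(u,v)\le u/4$ at $(x,y)=(5/8,1)$ to get $\psi(5/8)\ge15/(16C)$. Then use $H(u,v)\le u-v$ along ever finer partitions of $[0,5/8]$ to get $1-\psi(5/8)\ge5/(8C)$. Adding gives $C\ge25/16$.

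For the upper bounds, write $\chi(z)=C\psi(1-z)$. When $\chi>1/4$, condition (\ref{eq_schedule}) reads
\begin{equation}\label{eq_chi}
\chi(z+x)\ge\Lambda(\chi(z),x),\qquad\Lambda(c,x)=\frac{c^2}{c-g(x)} .
\end{equation}
For $k\ge1$ and $x>0$, the inequality $\Lambda(c,x)\le c+kx$ is equivalent to $kx^2-(k-c)x+(k-1)c\ge0$. The left side increases with $c$. Hence
\begin{equation}\label{eq_slope}
(k-c_0)^2\le4k(k-1)c_0\quad\Longrightarrow\quad\Lambda(c,x)\le c+kx\ \text{ for all }c\ge c_0>1/4 .
\end{equation}
The hypothesis holds for $(k,c_0)=(9/8,9/16)$, $(1.27,0.47)$ and $(1.003,0.9)$. The first pair proves (\ref{eq_chi}) for $\psi_1$, for which $\chi(z)=9/16+9z/8$.

For $\psi_2$ we have $\chi=\min\{\ell_1,\ell_2\}$, where $\ell_1(z)=0.47+1.27z$ and $\ell_2(z)=0.5615+1.003z$. The lines cross at a point $z_1$ with $\chi(z_1)>0.9$. By (\ref{eq_slope}), $\Lambda(\chi(z),x)\le\ell_1(z+x)$ for all $z$, and $\Lambda(\chi(z),x)\le\ell_2(z+x)$ for $z\ge z_1$.

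On $[0,z_1]$ the function $z\mapsto\Lambda(\chi(z),x)$ is convex, so it remains to check the second inequality at $z=0$. That inequality is $(0.5615+1.003x)(0.47-x+x^2)\ge0.47^2$. Substitute $x=3/8-t$, where $t\le3/8$. The difference of the two sides is then at least
\[
2.7\cdot10^{-5}-0.002|t|+(0.686-1.003t)t^2\ \ge\ 2.7\cdot10^{-5}-0.002|t|+0.3t^2\ >\ 0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm_exch}}\label{app_exch}

\textit{Step 1: a common time scale.} Partition $[0,1)$ into cell $0$, equal to $[0,u_0)$, and cells $j=1,\dots,J$, equal to $[u_{j-1},u_j)$. Identify $x\in\mathbb R^J$ with the step function equal to $x_j$ on cell $j$, where $x_0=0$. Inverting $V$ gives
\[
\|x\|^2=12\kappa\Var(x),
\]
with the variance taken under Lebesgue measure. Constants do not affect this variance, so we may let $\gamma$ take any value on cell $0$.

For a function $\gamma$ on $[0,1]$ and a starting time $t$, let $D_t(\gamma)$ be the minimum of $12\Var(y-\gamma)$ over functions $y$ that vanish before $t$ and are at least one from $t$ on. Then
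\begin{equation}\label{eq_D}
D_t(\gamma)=12\min_\alpha\Big\{\int_0^t(\gamma+\alpha)^2+\int_t^1(1-\gamma-\alpha)_+^2\Big\}.
\end{equation}
The \textit{residual} is $-(\gamma+\alpha)$ before $t$ and $(1-\gamma-\alpha)_+$ from $t$ on. A value of $\alpha$ is optimal exactly when the residual integrates to zero. For step functions, $d_q(\gamma)=\kappa D_{u_q}(\gamma)$.

\begin{lemma}\label{lem_chain}
Every step function $\gamma$ satisfies $S^*/\kappa\le\max_qD_{u_q}(\gamma)$. If $\gamma$ is nondecreasing and $\gamma_J-\gamma_0\le1$, then
\[
S^*/\kappa\ge\min\{D_{u_q}(\gamma):q=J\text{ or }\gamma_{q+1}>\gamma_q\}.
\]
\end{lemma}

\begin{proof}
The upper bound follows from Lemma \ref{lem_dual}. For the lower bound, let $\alpha_q$ be optimal in (\ref{eq_D}) at $t=u_q$. On untreated cells, $\gamma+\alpha_q\le1$. Otherwise the residual would vanish on all treated cells and be negative on all others. So the residual is
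\[
r_{qj}=X_{qj}-Z_{qj},\qquad Z_{qj}=\min\{\gamma_j+\alpha_q,1\},\qquad j=0,\dots,J.
\]
Define a Markov chain on sequences that moves from $q$ to $k<J$ with probability $Z_{q,k+1}-Z_{qk}$, and otherwise moves to $J$. The assumptions on $\gamma$ make these probabilities valid. Let $p$ be a stationary distribution. It is supported on the sequences in the displayed minimum.

Stationarity says that $\sum_qp_q(r_{q,k+1}-r_{qk})=0$ for each $k<J$. Thus $\sum_qp_qr_q$ is constant, and it is zero because each $r_q$ integrates to zero. These are the first-order conditions for $(\gamma,\alpha_0,\dots,\alpha_J)$ to minimize the $p$-average of the convex expressions in (\ref{eq_D}). By Lemma \ref{lem_dual}, $S(p)=\kappa\sum_qp_qD_{u_q}(\gamma)$.
\end{proof}

\textit{Step 2: the IT optimum.} This optimum is known,\cite{gh,lawrie} and we rederive it in the form we need. Let $\gamma^0$ be the cellwise average of $u-1/2$. For any $t$, the function $1\{u\ge t\}-u$ is uniformly distributed on an interval of length one. Subtracting the within-cell variance gives, for every $q$,
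\[
12\Var(X_q-\gamma^0)=N:=1-u_0^3-Jh^3 .
\]
By (\ref{eq_U}), $U^*=\kappa N$, attained at $P_j=\gamma^0_j-\gamma^0_0$.

After centering, $X_q-\gamma^0$ takes the value
\begin{equation}\label{eq_res}
\tfrac12-(j-q-\tfrac12)h
\end{equation}
on treated cell $j$. The smallest of these values is $-\nu$, where $\nu=(J-\frac12)h-\frac12$. If $\nu\le0$, then $y=X_q$ is optimal for every $q$, so $D_{u_q}(\gamma^0)=N$. Lemma \ref{lem_chain} then gives $S^*=U^*$. This covers $R\le1/2$ and $J=1$.

\medskip
\textit{Step 3: the continuous solution.} Fix $b\in[b_*,1/2]$ and write $\gamma=\gamma_b$. Since $0\le\eta\le1/4$, this function is nondecreasing. Its range is $\frac32-\frac{2\theta}3-\frac1{12\theta^2}<0.88$. Integrating (\ref{eq_gamma}) gives
\[
\int\gamma=\frac18+\frac{1-\theta^3}3-\frac{1-\theta^2}2+\frac{\theta^2}2(\theta-1-\eta)=0,
\]
\[
\int\gamma^2=\frac1{24}+\int_\theta^1w(w-1)^2\,dw+\frac{\theta^2}2(\theta-1-\eta)^2=\frac{v(b)}{12}.
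\]
For $t\in[b,1]$, put $\alpha_t=1/2-\gamma(t)$. The corresponding residual is
\[
r_t(u)=1\{u\ge t\}-\min\{\gamma(u)+\alpha_t,1\}.
\]
If $t\ge1/2$, no truncation occurs and $\alpha_t=1-t$. If $t=w^2/2<1/2$, truncation occurs for $u>w$, and the minimum integrates to $\frac32-w-\frac12(1-w)^2=1-t$. In both cases $\int r_t=0$, so $\alpha_t$ is optimal.

At $(t,\alpha_t)$, the derivative in $t$ of the braces in (\ref{eq_D}) is $\frac14-\frac14=0$. The derivative in $\alpha$ also vanishes. Therefore
\begin{equation}\label{eq_equal}
D_t(\gamma)=D_1(\gamma)=v(b)\qquad(b\le t\le1).
\end{equation}
If $b=b_*$, then $\eta=0$ and $\gamma+\alpha_b=1/2$ on $[0,b]$. Using $\alpha_b$ in (\ref{eq_D}) then gives $D_t(\gamma)\le v(b_*)$ for $t<b$ as well.

Let $\bar\gamma$ be the cellwise average of $\gamma$. For every $q$,
\[
D_{u_q}(\bar\gamma)\le D_{u_q}(\gamma)\le D_{u_q}(\bar\gamma)+12\int(\gamma-\bar\gamma)^2 .
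\]
The first inequality follows by averaging $y$ over cells, and the second by restricting $y$ to step functions. Lemma \ref{lem_chain} now gives, for $R>1/2$,
\begin{equation}\label{eq_upper}
S^*/\kappa\le v(\max\{u_0,b_*\}).
\end{equation}

Suppose next that $b$ is one of the points $u_q$. Then $\bar\gamma=\gamma$ is constant on $[0,b)$, so only starting times $t\ge b$ enter the minimum in Lemma \ref{lem_chain}. Wirtinger's inequality on each later cell gives
\[
\int(\gamma-\bar\gamma)^2\le\frac{h^2}{\pi^2}\int_b^1\Big(\frac{d\gamma}{du}\Big)^2=\frac{h^2}{2\pi^2}(1-\log2b).
\]
Consequently, for every $b\in\{u_0,\dots,u_J\}\cap[b_*,1/2]$,
\begin{equation}\label{eq_lower}
S^*/\kappa\ge v(b)-\frac6{\pi^2}(1-\log2b)\,h^2 .
\end{equation}
The coefficient of $h^2$ is at most $1.17$, and at most $0.86$ if $b\ge1/3$. The limits in (b) follow from Step 2, (\ref{eq_upper}) and (\ref{eq_lower}).

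\medskip
\textit{Step 4: the limiting ratio.} Regard $v$ and $N_\infty=1-b^3=1-\theta^6/8$ as functions of $\theta$. They agree at $\theta=1$, and
\[
\frac{dv}{d\theta}=\zeta(\theta)\frac{dN_\infty}{d\theta},\qquad\zeta(\theta)=\Big(\frac{4\theta^3-1}{3\theta^4}\Big)^2 .
\]
On $[2^{-2/3},1]$ the function $\zeta$ increases from $0$ to $1$. So $v$ is decreasing, and integrating from $\theta$ to $1$ gives $v\ge\zeta N_\infty$. It follows that $v/N_\infty$ is nondecreasing in $\theta$.

The limit of $U^*/S^*$ is thus nondecreasing for $R\le1-b_*$. For larger $R$ it equals $\{1-(1-R)^3\}/v(b_*)$, which increases to $1/v(b_*)$. In particular,
\begin{equation}\label{eq_972}
v(b)\ge0.972\,(1-b^3)\qquad(b_*\le b\le1/2).
\end{equation}

\textit{Step 5: the limiting rollout.} Take $b=\max\{u_0,b_*\}$. The function $F_b$ is nondecreasing, and $F_b(1-)=1-(2\theta^3+1)/(12\theta)$. Let $T$ have distribution function $F_b$ on $[0,1)$, with the remaining mass at $1$.

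By (\ref{eq_F}), $\gamma(T)-\gamma(b)$ has distribution function $\eta+x$ for $0\le x\le1/2$. Hence, for $u\ge b$ and $x=\gamma(u)-\gamma(b)<1$,
\[
E\big(\gamma(u)+\alpha_T-1\big)_+=\eta(x-\tfrac12)_++\tfrac12(x-\tfrac12)_+^2 .
\]
Substitution gives $E\,r_T(u)=-\gamma(0)-E\alpha_T$ for $b\le u<1$, and the same holds directly for $u<b$. This constant is zero because each $r_t$ integrates to zero.

The residual vanishes wherever truncation occurs. Therefore
\[
E\int_T^1r_T=E\int r_T^2+E\int r_T(\gamma+\alpha_T)=E\int r_T^2=v(b)/12 .
\]
For any $\tilde\gamma$ and any feasible functions $y_T$, it follows that $E\int r_T(y_T-\tilde\gamma)\ge v(b)/12$. Cauchy--Schwarz then gives $E\,D_T(\tilde\gamma)\ge v(b)$.

Rounding $T$ up to the nearest $u_q$ produces the rollout $P_j=F_b(u_{j-1})$. A function feasible for $u_q$ becomes feasible for $T$ on adding the indicator of $[T,u_q)$, which has variance at most $h$. By Minkowski's inequality and Lemma \ref{lem_dual},
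\[
\sqrt{S(p)/\kappa}\ge\sqrt{v(b)}-\sqrt{12h}.
\]
This finishes part (b).

\medskip
\textit{Step 6: the bound for every $J$.} It remains to show that $S^*/\kappa\ge\frac{25}{27}N$ when $J\ge2$ and $u_0<1/2$.

\textit{Case $J\ge3$, $u_0\ge b_*$.} Use (\ref{eq_lower}) with $b=u_0$, together with (\ref{eq_972}). Since $1-u_0^3\ge R$ and $h\le R/3$,
\[
S^*/\kappa-\tfrac{25}{27}N\ge0.046(1-u_0^3)-(1.17-0.925R)h^2\ge R\Big(0.046-\frac{R(1.17-0.925R)}9\Big).
\]
This is positive because $R(1.17-0.925R)\le0.37$.

\textit{Case $J\ge4$, $u_0<b_*$.} Let $b$ be the first $u_q$ that is at least $b_*$. If $J\ge5$, then $b<b_*+1/5<0.4$. If $J=4$, then $b=(1+3u_0)/4<0.4$. Also
\[
N=1-h^2+u_0h^2-u_0^3\le1-h^2+0.385h^3,
\]
and $h\le1/4$, so $\frac{25}{27}N\le0.9316-0.925h^2$. We have $v(1/3)>0.958$ and $v(0.4)>0.935$. By (\ref{eq_lower}), $S^*/\kappa$ is at least $0.958-1.17h^2$ if $b\le1/3$, and at least $0.935-0.86h^2$ otherwise. Both bounds suffice.

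\textit{A formula for $J\in\{2,3\}$.} By Step 2 we may assume that $\nu>0$. Write $b=u_0$ and $\omega=3bh(b+h)$. For $\rho\in[0,1]$, modify $\gamma^0$ on cells $0$ and $1$ only, keeping its integral and multiplying the difference $\gamma_1^0-\gamma_0^0=(b+h)/2$ by $\rho$. Call the result $\gamma$. For $q\ge1$ the values (\ref{eq_res}) are unchanged and nonnegative, so
\[
D_{u_q}(\gamma)=N-(1-\rho^2)\omega\qquad(q\ge1).
\]
Taking $\rho=0$ in Lemma \ref{lem_chain} gives
\begin{equation}\label{eq_merge}
S^*/\kappa\ge N-\omega .
\end{equation}

For $q=0$ we have $12\Var(X_0-\gamma)=N-(1-\rho^2)\omega+12bh(1-\rho)$. Raise the last entry of $y=X_0$ by $\nu/(1-h)$. This makes the last centered value zero, lowers the others by $h\nu/(1-h)$, and lowers the variance by $h\nu^2/(1-h)$.

The centered value on cell $1$ remains nonnegative, because it was at least $(1-h)/2\ge\nu$ and $h\le1/2$. If $J=3$, the value on cell $2$ was $h-\nu$, and it remains nonnegative provided $\nu\le h(1-h)$. Under that proviso $y$ is optimal, and
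\[
D_{u_0}(\gamma)=N-(1-\rho^2)\omega+12h\Big\{b(1-\rho)-\frac{\nu^2}{1-h}\Big\}.
\]
The two bounds of Lemma \ref{lem_chain} therefore coincide at the value of $\rho$ below, giving
\begin{equation}\label{eq_exact}
S^*/\kappa=N-(1-\rho^2)\omega,\qquad\rho=\Big(1-\frac{\nu^2}{b(1-h)}\Big)_+ .
\end{equation}

\textit{Case $J=3$, $u_0<b_*$.} Here $N\ge8/9$, so it suffices to show that $N-S^*/\kappa\le16/243$. If $b\le1/6$, then $\omega=b(1-b)(1+2b)/3\le15/243$, and (\ref{eq_merge}) applies.

If $1/6\le b\le1/5$, then $4/15\le h\le5/18$, $b+h\le7/15$, and $\nu\le7/36<44/225\le h(1-h)$. So (\ref{eq_exact}) applies, and
\[
(1-\rho^2)\omega\le\frac{6h(b+h)\nu^2}{1-h}<0.041<\frac{16}{243}.
\]

\textit{Case $J=2$.} Now $\nu=(1-3b)/4$, so $b<1/3$. Also $N=3h(1-h)(1+b)$ and $\omega=3h(1-h)b$. Equation (\ref{eq_exact}) becomes
\[
\frac{S^*}{U^*}=\frac{1+b\rho^2}{1+b},\qquad\rho=\frac{(14b-1-b^2)_+}{8b(1+b)} .
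\]
If $b\le2/25$, the ratio is at least $1/(1+b)\ge25/27$. If $2/25<b<1/3$, then $\rho>0$ and
\[
27(1+b\rho^2)-25(1+b)=\frac{(1-11b)^2(27-34b-13b^2)}{64b(1+b)^2}\ge0 .
\]
Equality holds at $b=1/11$, that is, at $R=10/11$. This completes the proof. \qed

\end{document}
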